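# Variational Bayes Neural Networks on Compressed Features: Dimension-Free Minimax Contraction Over Barron Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study binary classification by a variational Bayes sigmoid network trained on a $d$-dimensional projection of $p$ features. The contraction theorem of Liu, Bhattacharya, and Maiti needs the true weights to lie almost in the row space of the projection, and it needs far fewer parameters than observations. We remove both requirements by giving the output weights prior variance $1/n$ and adding one normalizing input. The resulting oracle inequality counts nodes rather than weights. Suppose the features lie in the unit ball, the log-odds has Barron norm at most $V\ge1$, and the random projection satisfies a second-moment Johnson–Lindenstrauss condition. Then the untempered mean-field posterior, averaged over widths, has squared Hellinger risk $O(V/\sqrt n+V^2/d)$. The bound has no logarithm, does not involve $p$, and is attained without knowing $V$. When $p$ exceeds a constant multiple of $n$, both terms are optimal, while a single network obeying the earlier parameter budget cannot beat $n^{-2/5}$ in the worst case. For the $\ell_1$-bounded networks on a cube considered in the earlier theorem, we obtain the rate $V\sqrt{\log p/n}$ without alignment, using an exponentially large ensemble. All upper bounds assume that the evidence lower bound is nearly globally maximized.

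***Index Terms*— Barron norm, minimax rate, model averaging, random compression, variational inference.**

## I. Introduction

A Bayesian neural network (BNN) with $p\gg n$ inputs is expensive to store and to fit. Liu, Bhattacharya, and Maiti [1] proposed to compress the inputs by random projections (RPs), fit a mean-field variational BNN to each compression, and weight the fits by their evidence lower bounds (ELBOs). Their main theorem treats one fixed $d\times p$ matrix $A$ with orthonormal rows. It gives Hellinger contraction at a rate $\epsilon_n$ under four conditions, (C1)–(C4). Two of the requirements are severe.

The first is *alignment*. The hidden weights $\gamma_j^*$ of a network approximating the truth must satisfy $\sup_j\|(I-A^\top A)\gamma_j^*\|_1=o(1/n)$. This condition is not verified in [1], and an RP does not meet it: a uniformly random $A$ has $E|(I-A^\top A)\gamma|^2=(1-d/p)|\gamma|^2$.

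The second is the *parameter budget* in (C1). The number $K$ of weights must satisfy $K\log n=o(n\epsilon_n^2)$. We show that this budget is incompatible with the optimal rate over Barron balls, and that a different prior makes it unnecessary.

### A. Related Work

Contraction for compressed linear and generalized linear models is studied in [2], [3]. For least squares, the balance between a compression error $1/d$ and a sampling error $d/n$ goes back to [4]. Frequentist compressive ensembles are analyzed in [5].

Risk bounds for variational and aggregated BNNs include [6]–[9]. In particular, Ohn and Lin [7] prove oracle inequalities for ELBO-weighted model averaging, and Tinsi and Dalalyan [8] treat shallow networks with Gaussian priors. These bounds pay for the number of active weights, or they regard the input dimension as fixed. For a larger $\ell_1$ class than ours, McDonald and Barron [10] report the risk $(\log p/n)^{1/4}$ for a tempered posterior with a discrete prior, and faster rates under Gaussian noise. Vaintrob and Hänni [11] characterize polynomial-sample learnability of Bayesian networks at mean-field scaling, without sharp rates.

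Rates of order $n^{-1/2}$, with little or no dependence on $p$, are known for norm-constrained or penalized empirical risk minimization [12]–[14]. Related minimax lower bounds appear in [15]. We know of no earlier result attaining the dimension-free minimax rate over a Barron ball with a variational or exact BNN posterior, with or without compression.

Several of our tools are borrowed:

- Sampling nodes from an integral representation is the Maurey–Barron argument [16].
- Shifting a Gaussian prior without shrinking its variance comes from PAC-Bayes margin bounds [17], which were extended to networks in [18].
- Lemma 2 is a Calderón-type decomposition, as used for ridgelets [19].
- Appendix C combines Walker's martingale argument [20] with the change of measure of Zhang and Gao [21].

### B. Our Contributions

First, Theorem 1 is an oracle inequality for the whole variational ensemble. Under our prior, a model with $k$ nodes costs $k/n$, however many weights it has. The key step builds a sieve from Sudakov's minoration, using only that the nodes are independent and bounded. The theorem also contains the result of [1] under weaker conditions.

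Second, Theorem 2 gives the rate $V/\sqrt n+V^2/d$ for RPs of features in the unit ball, with no alignment. Theorem 3 removes alignment for the $\ell_1$ class of [1] by averaging over coordinate projections.

Third, Theorem 4 gives matching lower bounds for large $p$, and Corollary 2 shows the cost of the parameter budget.

## II. BNN With Compressed Feature Space

### A. BNN Model

Let $\psi(t)=e^t/(1+e^t)$. We observe $n\ge2$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has law $P_X$ and
$$P(Y=1\mid X=x)=\psi(\eta_0(x)),\qquad \eta_0\in L^2(P_X).$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(P_X)$.

Let $\ell_\eta$ be the density of $(Y,X)$ under log-odds $\eta$, relative to counting measure times $P_X$. Put $h^2(\eta,\eta')=1-\int\sqrt{\ell_\eta\ell_{\eta'}}$. Since $0<\psi'\le1/4$,
$$\tfrac14\|\psi(\eta)-\psi(\eta')\|^2\le h^2(\eta,\eta')\le\tfrac12\mathrm{KL}(\ell_\eta,\ell_{\eta'})\le\tfrac1{16}\|\eta-\eta'\|^2.\tag{1}$$

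A network with $k$ nodes and input map $z$ is
$$\eta_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\,\psi\big(\gamma_{j0}+\gamma_j\cdot z(x)\big).$$

The *Barron ball* $\mathcal B_p(V)$ consists of the functions
$$\eta(x)=\int\psi(w\cdot x+b)\,\nu(dw,db),\qquad \int(1+|w|+|b|)\,d|\nu|\le V,\tag{2}$$
where $\nu$ is a signed measure. It contains every network on $x$, of any width, with $2|\beta_0|+\sum_j|\beta_j|(1+|\gamma_j|+|\gamma_{j0}|)\le V$.

### B. Random Compression

Random matrices are always independent of the data. For Theorem 2 we assume that the $d\times p$ matrix $A$ satisfies

**(RP)** $\quad E(Au\cdot Av-u\cdot v)^2\le\kappa/d$ for all unit vectors $u,v$.

Independent centered entries with variance $1/d$ and fourth moment at most $\kappa_0/d^2$ give $\kappa=\max(3,\kappa_0)$. This covers Gaussian and symmetric ternary matrices. Uniformly random orthonormal rows, multiplied by $\sqrt{p/d}$, give $\kappa=2$. The identity gives $\kappa=0$.

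### C. Prior Choice

A model $m$ consists of a matrix $A$, a width $k$, and a product Gaussian prior $\Pi_m$ of one of two kinds.

*Shrunk model.* The input is
$$z(x)=\Big(Ax,\ \sqrt{(1-|Ax|^2)_+}\Big).$$
The hidden weights and biases are $\mathcal N(0,1)$, and $\beta_0,\dots,\beta_k$ are $\mathcal N(0,1/n)$. We set $\Delta_m=k+1$. The input still depends on $x$ only through $Ax$.

*Diffuse model.* This is the model of [1]. The input is $z(x)=Ax$, and the $K=k(d+2)+1$ parameters have priors $\mathcal N(\mu_i,\sigma_i^2)$. For a fixed $a>0$ we require
$$|\mu_i|\le n^a,\qquad n^{-a}\le\sigma_i\le n^a,\qquad E|AX|^2\le n^{2a}.$$
We set $\Delta_m=K\log(nK)$.

## III. Variational Model Averaging and Prediction

Let $\mathcal M$ be a finite collection of models. Choose $L_m\ge0$ with $\sum_me^{-L_m}\le1$, and give model $m$ prior weight proportional to $e^{-2L_m-\Delta_m}$. It is convenient to use the sub-probability measure
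$$\Pi=\sum_me^{-2L_m-\Delta_m}\,\Pi_m$$
on the disjoint union of the parameter spaces.

Let $\Lambda(\theta)=\prod_{i\le n}(\ell_{\eta_\theta}/\ell_{\eta_0})(Y_i,X_i)$. Up to a term free of $q$, the negative ELBO is
$$J(q)=-\int\log\Lambda\,dq+\int\log\frac{dq}{d\Pi}\,dq .$$
The family $\mathcal Q$ is that of [1]: arbitrary model weights, and a Gaussian with diagonal covariance within each model. Thus the models can be fitted in parallel.

Let $\hat q$ be any measurable choice with $J(\hat q)\le\inf_{\mathcal Q}J+1$. The exact posterior also satisfies this inequality, so all our upper bounds apply to it as well. A tolerance $\delta$ in place of $1$ adds $C\delta/n$ to the bounds.

We study the risk
$$\mathcal R=E\int h^2(\eta_0,\eta_\theta)\,d\hat q(\theta),$$
where $E$ also averages over any random matrices. By Markov's inequality, $E\hat q(h>\epsilon)\le\mathcal R/\epsilon^2$. By (1), thresholding $\int\psi(\eta_\theta(x))\,d\hat q$ at $1/2$ has expected excess misclassification error at most $4\sqrt{\mathcal R}$.

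## IV. Theoretical Results

Constants $c,C$ are absolute, except that they may depend on $a$ when diffuse models are present. Proofs of the theorems are in the Appendix.

### A. Oracle Inequality

Put $\tau_A=E_X(|AX|-1)_+^2$. For a shrunk model define
$$r_m=\inf_{V\ge0,\ g\in\mathcal B_d(V)}\Big\{\|\eta_0-g(A\,\cdot)\|^2+V^2\tau_A+\frac{V^2}k\Big\}+\frac kn .$$
For a diffuse model define
$$r_m=\inf_\theta\Big\{\|\eta_0-\eta_\theta\|^2+\frac1n\sum_i\frac{(\theta_i-\mu_i)^2}{\sigma_i^2}\Big\}+\frac{K\log(nK)}n .$$

**Theorem 1.** *For every $p$, $P_X$, $\eta_0\in L^2(P_X)$, and fixed collection $\mathcal M$,*
$$\mathcal R\le C\min_{m\in\mathcal M}\Big(r_m+\frac{L_m}n\Big).$$

The shrunk case is the new one. The diffuse case is of the familiar type [7], and it lets one ensemble retain the guarantee of [1].

**Corollary 1.** *Consider one diffuse model, with $L_m=0$, whose matrix has orthonormal rows. Let $X\in[-1,1]^p$, $\epsilon_n\to0$, $\min_i\sigma_i\ge c$, and $K\log n+|\mu|^2=o(n\epsilon_n^2)$. Suppose that a network $\eta^*$ on $x$, with $k$ nodes and parameters $\theta^*$, satisfies*
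$$\|\eta_0-\eta^*\|=o(\epsilon_n),\qquad \|\beta^*\|_1^2+|\theta^*|^2=o(n\epsilon_n^2),$$
$$\max_j\|(I-A^\top A)\gamma_j^*\|_1=O(n^{-1/2}).$$
*Then $\mathcal R=o(\epsilon_n^2)$.*

*Proof.* Replace each $\gamma_j^*$ by $A\gamma_j^*$ and use the input $Ax$. This does not increase $|\theta^*|$, and it changes the network by at most $\|\beta^*\|_1O(n^{-1/2})=o(\epsilon_n)$. Hence $r_m=o(\epsilon_n^2)$. ∎

These hypotheses follow from (C1)–(C4), so Corollary 1 implies [1, Theorem 1]. The next two theorems dispense with alignment altogether.

### B. Random Projections

**Theorem 2.** *Let $|X|\le1$ and let $A$ satisfy (RP). Suppose that $\mathcal M$ contains the shrunk models $(A,k)$ for $1\le k\le n$, and take $L_m=\log|\mathcal M|$. Then, for every $p$ and simultaneously for all $V\ge1$,*
$$\mathcal R\le C\Big\{\inf_{\eta\in\mathcal B_p(V)}\|\eta_0-\eta\|^2+\frac V{\sqrt n}+\frac{\kappa V^2}d+\frac{\log|\mathcal M|}n\Big\}.$$

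With one projection and $n$ widths, the last term is absorbed by $V/\sqrt n$. For $\eta_0\in\mathcal B_p(V)$, the rate $V/\sqrt n$ is then reached as soon as $d\ge\kappa V\sqrt n$. The choice $A=I$ gives the same rate for an uncompressed BNN in any dimension.

The proof uses $k\asymp V\sqrt n$ nodes. At $d\asymp V\sqrt n$, that model has about $V^2n$ weights, whereas (C1) would allow only $o(V\sqrt n)$ at this rate.

### C. Coordinate Projections on the Cube

Condition (C3) of [1] bounds $\|\beta^*\|_1$ and $\sum_j\|\gamma_j^*\|_1^2$. Accordingly, let $\mathcal C_p(V)$ be the class of networks on $x$, of any width, with
$$\|\beta\|_1\cdot\max\Big\{1,\ \max_j|\gamma_{j0}|,\ \Big(\sum_j\|\gamma_j\|_1^2\Big)^{1/2}\Big\}\le V .$$
Here $\beta$ includes $\beta_0$. A *coordinate projection* with $s$ rows is a map $Ax=s^{-1/2}(x_{i_1},\dots,x_{i_s})$, with repetitions allowed.

**Theorem 3.** *Let $X\in[-1,1]^p$ with $p\ge3$. Let $\mathcal M$ consist of the shrunk models with $k\le n$ nodes on all coordinate projections with $s\le d$ rows, and take $L_m=s\log(2p)+k$. Then, simultaneously for all $V\ge1$,*
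$$\mathcal R\le C\Big\{\inf_{\eta\in\mathcal C_p(V)}\|\eta_0-\eta\|^2+V\sqrt{\frac{\log p}n}+\frac{V^2}d\Big\}.$$

This ensemble uses at most $2p^d$ matrices. The next theorem shows that, in its range of $p$, exponentially many are unavoidable.

### D. Lower Bounds

An *$(N,d)$-estimator* starts from $N$ possibly random matrices with at most $d$ rows each, chosen without reference to the data or to $\eta_0$. It may use the raw data in any way, but must output a function of $A_mx$ for one of these matrices. A draw from $\hat q$ is such an estimator. Below, risk means $Eh^2(\eta_0,\hat\eta)$.

**Theorem 4.** *There are absolute constants $c,C_0,n_0$ such that the following hold for $n\ge n_0$ and $V\ge1$.*

*(a) Let $p\ge C_0n$. Over laws $P_X$ on the unit ball and $\eta_0\in\mathcal B_p(V)$, every $(N,d)$-estimator has worst-case risk at least*
$$c\min\Big\{1,\ \frac V{\sqrt n}+\frac{V^2}{d+\log N}\Big\}.$$

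*(b) Let $n^4\le p\le e^n$ and $d\le n$. Over laws $P_X$ on $[-1,1]^p$ and $\eta_0\in\mathcal C_p(V)$, every $(N,d)$-estimator has worst-case risk at least*
$$c\min\Big\{1,\ V\sqrt{\frac{\log p}n}+\frac{V^2\log p}{\log(Np)}\Big\}.$$

*With the term involving $N$ deleted, (a) and (b) hold for all estimators.*

*(c) Let $p\ge C_0k$. Over the class in (a), every estimator whose output is a function of $k$ linear forms in $x$ has worst-case risk at least $c\min\{1,V^2/k^2\}$. The forms may depend on the data.*

For bounded $\kappa$, part (a) with $N=1$ matches Theorem 2 in $n$, $V$, and $d$. It also shows that averaging over up to $e^d$ projections cannot improve the order of $\mathcal R$. Part (b) with $N=2p^d$ matches Theorem 3.

**Corollary 2.** *Let $p\ge C_0n$, $n\ge n_0$, and $\epsilon\le1$. Suppose that a single network on the input $Ax$, with $A$ chosen as above and with any prior, has $K\le n\epsilon^2$ parameters. If its worst-case risk over the class in (a) with $V=1$ is at most $\epsilon^2$, then $\epsilon^2\ge cn^{-2/5}$.*

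*Proof.* Parts (a) and (c) give $d\ge c\epsilon^{-2}$ and $k\ge c\epsilon^{-1}$. Hence $n\epsilon^2\ge kd\ge c^2\epsilon^{-3}$. ∎

## V. Conclusion

With output weights of prior variance $1/n$ and one normalizing input, the statistical cost of a compressed BNN is governed by its number of nodes. Over Barron balls in high dimension, this gives the minimax rate and the exact order of the loss from compression.

Three limitations remain. The rates are proved for the shrunk prior, which lies outside (C2). We do not show that gradient methods reach the near-global ELBO optimum that the theorems require. Finally, the asymmetric ternary matrices used in the experiments of [1] are covered by Theorem 1, but we do not claim that they satisfy (RP).

## Appendix

### A. Sieves

We use Sudakov's minoration [22, Theorem 3.18]. If $v_1,\dots,v_T$ are points of a Euclidean space at mutual distances at least $t$, and $W$ is standard Gaussian, then
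$$E\max_i\langle W,v_i\rangle\ge c_St\sqrt{\log T}$$
for an absolute constant $c_S>0$.

**Lemma 1.** *For each model $m$ and each $u\ge\Delta_m$, there are at most $e^{Cu}$ balls in $L^2(P_X)$ of radius $C\sqrt{u/n}$ whose union contains $\eta_\theta$ with $\Pi_m$-probability at least $1-e^{-u}$.*

*Proof for a shrunk model.* Under the prior,
$$F=\sqrt n\,\eta_\theta=\sum_{j=0}^kg_j\phi_j ,$$
where the $g_j$ are standard normal, $\|\phi_j\|\le1$, and all these variables are independent. Let $P$ be the law of $F$ on the separable Hilbert space $L^2(P_X)$, and put $t=17\sqrt u/c_S$.

Call a point *heavy* if the closed ball of radius $t$ around it has $P$-mass at least $e^{-5u}$. Choose a maximal family of heavy points with mutual distances greater than $2t$. Their balls of radius $t$ are disjoint, so the family has at most $e^{5u}$ members. Let $U$ be the set of points farther than $2t$ from every member. By maximality, $U$ contains no heavy point. It suffices to prove that $P(U)\le e^{-u}$.

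Suppose otherwise. Draw $F_1,\dots,F_T$ independently from $P(\cdot\mid U)\le e^uP$, where $T=\lceil e^u\rceil\le2e^u$. Each pair is within distance $t$ with probability at most $e^{-4u}$. Hence all pairs are farther apart than $t$ with probability at least $1-2e^{-2u}>3/4$.

Choose a fixed finite-dimensional subspace so large that the projections of the $F_i$ onto it keep this property with probability at least $1/2$. Let $W$ be an independent standard Gaussian vector in that subspace. The expected maximum over $W$ is always nonnegative, so Sudakov's inequality gives
$$E\max_i\langle W,F_i\rangle\ge\tfrac12c_St\sqrt u=8.5\,u .\tag{3}$$

On the other hand, Jensen's inequality and independence give, conditionally on $W$,
$$E\big[\max_i\langle W,F_i\rangle\,\big|\,W\big]\le2\log\Big(Te^u\int e^{\langle W,f\rangle/2}P(df)\Big)=2\log(Te^u)+2\sum_{j=0}^k\log E_{\phi_j}e^{\langle W,\phi_j\rangle^2/8}.$$
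For $\|\phi\|\le1$ we have $E_We^{\langle W,\phi\rangle^2/8}\le(3/4)^{-1/2}<e$. By Jensen's inequality again, the expectation of the right side is at most $2(\log2+2u+k+1)\le8u$. This contradicts (3). ∎

*Proof for a diffuse model.* Comparing two networks node by node gives
$$\|\eta_\theta-\eta_{\theta'}\|\le Kn^a(1+\|\theta'\|_\infty)\|\theta-\theta'\|_\infty .\tag{4}$$
By Gaussian tails, $\|\theta\|_\infty\le3n^a\sqrt u$ except on a set of prior mass $e^{-u}$. Since $K\le u$, (4) shows that a grid on this cube yields an $n^{-1/2}$-cover of log-cardinality at most $CK\log(nu)$. Finally,
$$K\log(nu)=\Delta_m+K\log(u/K)\le2u.\qquad∎$$

### B. Mean-Field Approximation

In a shrunk model we will leave every variance at its prior value, so that the Kullback–Leibler cost does not involve $d$. This blurs the activation into $\Psi(t)=E\psi(t+\sqrt2Z)$, where $Z\sim\mathcal N(0,1)$. The next lemma undoes the blur exactly.

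**Lemma 2.** *Every $g\in\mathcal B_d(V)$ can be written as $g(v)=\int\Psi(w\cdot v+b)\,\tilde\nu(dw,db)$ with $\int(1+|w|+|b|)\,d|\tilde\nu|\le CV$.*

*Proof.* The Fourier transform of $\psi'$ is $\chi(\omega)=\pi\omega/\sinh(\pi\omega)$, a positive Schwartz function. That of $\Psi'$ is $\chi(\omega)e^{-\omega^2}$.

Take a smooth even function $\zeta_0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $l\ge1$ put $\zeta_l(\omega)=\zeta_0(\omega)-\zeta_0(2\omega)$. Then $\sum_{l\ge0}\zeta_l(2^{-l}\omega)=1$. Define real functions $f_l$ through
$$\hat f_l(\omega)=\zeta_l(\omega)\,\frac{\chi(2^l\omega)}{\chi(\omega)e^{-\omega^2}} .$$
For $l\ge1$, $\hat f_l$ is supported in $\{1/2\le|\omega|\le2\}$. Since $\chi$ is Schwartz, $\hat f_l$ and its first three derivatives are $O(4^{-l})$. Hence
$$|f_l(y)|\le C4^{-l}(1+|y|)^{-3}\qquad(l\ge0).$$

The function $t\mapsto2^l(\Psi'*f_l)(2^lt)$ has transform $\zeta_l(2^{-l}\omega)\chi(\omega)$ and $L^1$ norm $O(4^{-l})$. These functions therefore sum to $\psi'$ in $L^1$. Integrating from $-\infty$ gives
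$$\psi(t)=\sum_{l\ge0}\int\Psi(2^lt-y)f_l(y)\,dy .$$
Substitute this identity into (2). The weighted mass grows by a factor of at most $\sum_l2^l\int(1+|y|)|f_l(y)|\,dy\le C$. ∎

**Lemma 3.** *For a shrunk model and $g\in\mathcal B_d(V)$, some diagonal Gaussian $q$ satisfies*
$$\int\|\eta_\theta-g(A\,\cdot)\|^2dq+\frac{\mathrm{KL}(q,\Pi_m)}n\le C\Big(V^2\tau_A+\frac{V^2}k+\frac kn\Big).$$

*Proof.* Take $\tilde\nu$ from Lemma 2. Put $\omega(w,b)=1+|w|+|b|$ and $U=\int\omega\,d|\tilde\nu|\le CV$. If $U=0$, take $q=\Pi_m$. Otherwise, $|\tilde\nu|/(U\omega)$ is a measure of mass at most one.

Independently for $j=1,\dots,k$, draw $(w_j,b_j)$ from this measure and set
$$\bar\beta_j=\frac{U\omega(w_j,b_j)}k\,\frac{d\tilde\nu}{d|\tilde\nu|}(w_j,b_j).$$
With the remaining probability, set $(\bar\beta_j,w_j,b_j)=0$. For bounded $f$ we then have
$$E\bar\beta_jf(w_j,b_j)=\frac1k\int f\,d\tilde\nu,\qquad E\bar\beta_j^2=\frac{U^2}{k^2},\qquad E(|w_j|^2+b_j^2)\le1 .$$

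Let $q$ be the prior with the means of $\beta_j$, $\gamma_j$, $\gamma_{j0}$ moved to $\bar\beta_j$, $(w_j,0)$, $b_j$. Then
$$E\,\mathrm{KL}(q,\Pi_m)\le\tfrac12(nU^2/k+k).$$

Fix $x$, and consider the sampling and $\theta\sim q$ jointly. The $k+1$ summands of $\eta_\theta(x)$ are independent, so
$$\operatorname{Var}\eta_\theta(x)\le\sum_{j=0}^kE\beta_j^2=\frac{U^2}k+\frac{k+1}n .$$
Their total mean is
$$\int E\psi\Big(w\cdot Ax+b+\sqrt{1+|z(x)|^2}\,Z\Big)\,d\tilde\nu .$$
Since $|z(x)|=\max(1,|Ax|)$, this differs from $g(Ax)$ by at most $U(|Ax|-1)_+/4$.

Integrating over $x$ shows that the claimed bound holds on average over the sampling. It therefore holds for some realization. ∎

### C. Proof of Theorem 1

*Step 1: a sieve for the ensemble.* Fix an integer $j\ge1$. At most $e^j$ models have $L_m+\Delta_m\le j$. Apply Lemma 1 with $u=j$ to each of them, and discard the other models.

In either case, the uncovered $\Pi$-mass of model $m$ is at most $e^{-L_m}e^{-j}$. By (1), there is a constant $C_1$ such that at most $e^{C_1j}$ Hellinger balls of radius $C_1\sqrt{j/n}$ cover everything except a set of $\Pi$-mass at most $e^{-j}$.

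*Step 2: an exponential moment.* Suppose that the densities indexed by a set $B$ lie in a Hellinger ball all of whose members are at distance at least $\epsilon$ from $\ell_{\eta_0}$. Let $I_i$ be the integral over $B$, against $\Pi$, of the likelihood ratio of the first $i$ observations.

Then $I_i/I_{i-1}=(\bar\ell_i/\ell_{\eta_0})(Y_i,X_i)$, where $\bar\ell_i$ is a mixture of densities from $B$ that is determined by the past. Hellinger balls are convex, so $E[(I_i/I_{i-1})^{1/2}\mid\text{past}]\le1-\epsilon^2$. Therefore
$$E\Big(\int_B\Lambda\,d\Pi\Big)^{1/2}\le e^{-n\epsilon^2}.\tag{5}$$
For an arbitrary set $B$, Jensen's inequality bounds the left side by $\Pi(B)^{1/2}$.

Define $M$ by $\sqrt M=2C_1+\sqrt{C_1+1}$, and let
$$S_j=\{Mj\le nh^2(\eta_0,\eta_\theta)<M(j+1)\}.$$
For $j\ge1$, partition $S_j$ using the cover from Step 1. Every ball that meets $S_j$ satisfies (5) with $n\epsilon^2=(C_1+1)j$. Subadditivity of the square root gives
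$$E\Big(\int_{S_j}\Lambda\,d\Pi\Big)^{1/2}\le e^{C_1j}e^{-(C_1+1)j}+e^{-j/2}\le2e^{-j/2}.$$
The final bound also holds for $j=0$. Hence $\mathcal Z=\int e^{nh^2/(2M)}\Lambda\,d\Pi$ satisfies
$$E\mathcal Z^{1/2}\le\sum_{j\ge0}2e^{(j+1)/4-j/2}\le C .$$

*Step 3: change of measure.* The Gibbs variational inequality gives
$$\frac n{2M}\int h^2\,d\hat q\le J(\hat q)+\log\mathcal Z .$$
For any nonrandom diagonal Gaussian $q$ on a model $m$, we have $J(\hat q)\le J(q)+1$. Take expectations, and use (1) and $\log\mathcal Z\le2\mathcal Z^{1/2}$. This yields
$$\mathcal R\le C\Big\{\int\|\eta_\theta-\eta_0\|^2dq+\frac{\mathrm{KL}(q,\Pi_m)+L_m+\Delta_m}n\Big\}.\tag{6}$$
For a shrunk model, Lemma 3 completes the proof.

For a diffuse model, fix $\theta^\circ$ and put $\Omega=\sum_i(\theta_i^\circ-\mu_i)^2/\sigma_i^2$. Since $\mathcal R\le1$, we may assume $\Omega\le n$. Then $\|\theta^\circ\|_\infty\le2n^{a+1/2}$.

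Take $q=\mathcal N(\theta^\circ,s^2I)$ with $s=(nK)^{-2a-2}$. By (4), $\int\|\eta_\theta-\eta_{\theta^\circ}\|^2dq\le9/n$. Also,
$$\mathrm{KL}(q,\Pi_m)\le(3a+2)K\log(nK)+\Omega/2 .$$
Insert these bounds in (6). ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Since $\mathcal R\le1$, we may assume $V\le\sqrt n$. Take $k=\lceil V\sqrt n\rceil\le n$. For $\eta$ as in (2), define
$$g_A(v)=\int\psi(Aw\cdot v+b)\,d\nu,\qquad V_A=\int(1+|Aw|+|b|)\,d|\nu| ,$$
so that $g_A\in\mathcal B_d(V_A)$.

We have $|t-1|\le|t^2-1|$ for $t\ge0$, so (RP) implies $E(|Aw|-|w|)^2\le\kappa|w|^2/d$. Together with (RP) and Minkowski's inequality, this gives
$$E\|g_A(A\,\cdot)-\eta\|^2\le\frac{\kappa V^2}{16d},\qquad E\tau_A\le\frac\kappa d,\qquad E(V_A-V)_+^2\le\frac{\kappa V^2}d .$$
In particular, $P(V_A>2V)\le\kappa/d\le\kappa V^2/d$. On that event, bound the loss by $1$. On its complement, condition on the matrices and apply Theorem 1 with $g=g_A\in\mathcal B_d(2V)$. Averaging over the matrices proves the claim. ∎

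*Proof of Theorem 3.* The chosen $L_m$ satisfy $\sum_me^{-L_m}\le1$. We may assume $V\sqrt{\log p/n}\le1$. Fix $\eta\in\mathcal C_p(V)$, and let $S$ be the maximum appearing in the definition of that class. Choose a probability vector $\rho$ with
$$\rho_i\ge S^{-2}\sum_j\|\gamma_j\|_1|\gamma_{ji}| .$$
This is possible because the right sides sum to at most one. It ensures that $\sum_i\gamma_{ji}^2/\rho_i\le S^2$ for every $j$, where $0/0=0$.

Draw $i_1,\dots,i_s$ independently from $\rho$, and let $A$ be the corresponding coordinate projection. Put
$$u_j=s^{-1/2}(\gamma_{ji_t}/\rho_{i_t})_{t\le s}.$$
Then $E|u_j|^2\le S^2$. Moreover, $u_j\cdot Ax$ has mean $\gamma_j\cdot x$ and variance at most $S^2/s$.

Let $g$ be the network on $\mathbb R^s$ obtained from $\eta$ by replacing each $\gamma_j$ with $u_j$. Its weighted mass in (2) has expectation at most $3V$, and $E\|g(A\,\cdot)-\eta\|^2\le V^2/(16s)$. By Markov's inequality, some choice of indices gives
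$$g\in\mathcal B_s(9V),\qquad\|g(A\,\cdot)-\eta\|^2\le V^2/s .$$

Since $|Ax|\le1$, we have $\tau_A=0$. Theorem 1 now gives
$$\mathcal R\le C\Big\{\|\eta_0-\eta\|^2+\frac{V^2}s+\frac{V^2}k+\frac{k+s\log p}n\Big\}.$$
Take $k=\lceil V\sqrt n\rceil$ and $s=\min\{d,\lceil V\sqrt{n/\log p}\rceil\}$. ∎

### E. Proof of Theorem 4

Let $\xi\in[-1,1]^D$ have independent coordinates with density $\varrho(t)\propto(1-t^2)^4$, and let $\varrho_D$ be their joint density. The variables $(\varrho'/\varrho)(\xi_i)$ and $(\varrho''/\varrho)(\xi_i)$ are centered and have finite variance.

*Construction for (a) and (b).* Put $\lambda=1$ in (a) and $\lambda=\log p$ in (b). The classes increase with $V$, so we may assume $V\le\sqrt{n/\lambda}$.

For an integer $s\le32n$, let $D=sr$ and define the design as follows:

- In (a), $r=1$ and $X=(\xi/\sqrt s,0)$.
- In (b), $r=\lfloor p/s\rfloor$ and $X=(\xi,0)$. Here $r\ge\sqrt p$ for $n\ge n_0$.

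Split the $D$ coordinates into $s$ blocks of length $r$. Let $\mathcal W$ be the set of vectors with exactly one nonzero entry in each block, equal to $\pm s^{-1/2}$. For $w\in\mathcal W$ and $0<\delta\le\min\{1,V/(3\sqrt s)\}$, put
$$\eta_w=\delta\sqrt s\,\{\psi(w\cdot\xi/\sqrt s)-\psi(0)\}.$$
This function belongs to $\mathcal B_p(V)$ in (a) and to $\mathcal C_p(V)$ in (b). It satisfies $|\eta_w|\le\delta|w\cdot\xi|/4$.

Write $\psi(\eta_w)=F(w\cdot\xi)$. The function $F$ is increasing, with $F'\ge c\delta$ on $[-2,2]$. By Chebyshev's inequality, $\alpha=EF'(w\cdot\xi)\ge c\delta$. By symmetry, $\alpha$ is the same for all $w\in\mathcal W$.

The score $T_v=-\partial_v\varrho_D/\varrho_D$ satisfies $ET_v^2\le C|v|^2$. Integration by parts gives $E[F(w\cdot\xi)T_v]=\alpha\,v\cdot w$. It also gives $E[GT_v]=0$ for every bounded $G$ that is constant in the direction $v$.

Let $P$ be an orthogonal projector, and let $\hat\eta$ be any function of $P\xi$. Apply Cauchy–Schwarz with $v=w-w'$ and with $v=w-Pw$, and then use (1). We obtain
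$$h(\eta_w,\eta_{w'})\ge c\delta|w-w'|,\qquad h(\eta_w,\hat\eta)\ge c\delta|w-Pw| .\tag{7}$$

*The sampling term.* Take $s=16\lceil V\sqrt{n/\lambda}\rceil$. The Gilbert–Varshamov bound at Hamming distance $s/8$ provides at least $(2r)^{s/4}$ elements of $\mathcal W$ at mutual Euclidean distance at least $1/2$. By (1), the corresponding laws of the sample have pairwise Kullback–Leibler divergences at most $n\delta^2$.

If $n\delta^2\le s\log(2r)/16$, Fano's inequality [23, Chapter 2] shows that every test among these laws errs with average probability at least $1/2$. By (7), every estimator then has worst-case risk at least
$$c\min\{1,\ V^2/s,\ s\lambda/n\}\ge c'V\sqrt{\lambda/n}.$$

*The compression term.* We will choose $s$ so that, for $w$ uniform on $\mathcal W$ and every projector $P$ of rank at most $d$,
$$\Pr(|Pw|>3/4)\le\frac1{2N}.\tag{8}$$
Apply (8) to the row spaces of the $N$ matrices, restricted to the first $D$ coordinates. With probability at least $1/2$, all of them have $|w-Pw|\ge1/4$. By (7), the risk averaged over $w$ is then at least $c\min\{1,V^2/s\}$.

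In (a), we may assume $d+\log N\le n$, since otherwise the sampling term dominates. With $Z$ standard Gaussian in $\mathbb R^s$,
$$Ee^{s|Pw|^2/4}=Ee^{\sqrt{s/2}\,Z\cdot Pw}\le Ee^{|PZ|^2/4}\le2^{d/2}.$$
Hence the probability in (8) is at most $2^{d/2}e^{-s/8}$. The choice $s=\lceil16(d+\log N)\rceil$ suffices.

In (b), we may likewise assume $\log(Np)\le n\log p$. Call a coordinate $i$ *large* if $P_{ii}>1/(16s)$. There are at most $16sd$ large coordinates. The other coordinates contribute at most $s\cdot s^{-1/2}(16s)^{-1/2}=1/4$ to $|Pw|$.

Thus $|Pw|>3/4$ requires more than $s/4$ of the nonzero entries of $w$ to lie on large coordinates. For $n\ge n_0$, this has probability at most
$$2^s(16sd/r)^{s/4}\le(512s^2d/p)^{s/4}\le p^{-s/32},$$
because $s\le32n$, $d\le n$, and $p\ge n^4$. The choice $s=\lceil32\log(Np)/\log p\rceil$ gives (8).

Taking the larger of the sampling and compression bounds proves (a) and (b).

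*Part (c).* Let $D=C_0k$, with $C_0$ a large integer, and let $X=(\xi/\sqrt D,0)$. Put
$$f(t)=\psi(t-2)-E\psi(\xi_1-2),\qquad \eta_0=\frac\delta{\sqrt D}\sum_{i=1}^Df(\xi_i),\qquad\delta=\min\Big\{1,\frac V{6D}\Big\}.$$
Then $\eta_0\in\mathcal B_p(V)$ and $E\eta_0^2\le1$. Also, $f''\ge c$ on $[-1,1]$.

By exchangeability, the matrix $H=E\nabla_\xi^2\psi(\eta_0)$ equals $\alpha I+\alpha'\mathbf1\mathbf1^\top$ for some scalars $\alpha,\alpha'$. For large $C_0$,
$$\alpha=H_{11}-H_{12}\ge\frac\delta{\sqrt D}E[\psi'(\eta_0)f''(\xi_1)]-\frac{C\delta^2}D\ge\frac{c\delta}{\sqrt D}.$$

Given any $k$ linear forms, let $Q$ be the orthogonal projector in $\mathbb R^D$ onto the complement of these forms and of $\mathbf1$. Then $\operatorname{tr}Q\ge D/2$. Put
$$T=\sum_{i,j}Q_{ij}\,\frac{\partial_i\partial_j\varrho_D}{\varrho_D}.$$
The summands belonging to different unordered pairs $\{i,j\}$ are centered and uncorrelated. Therefore $ET^2\le C\sum_{i,j}Q_{ij}^2=C\operatorname{tr}Q$.

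Integration by parts gives $E[\psi(\eta_0)T]=\operatorname{tr}(QH)=\alpha\operatorname{tr}Q$. It also gives $E[GT]=0$ for every bounded function $G$ of the $k$ forms. By Cauchy–Schwarz,
$$\|\psi(\eta_0)-G\|^2\ge c\alpha^2\operatorname{tr}Q\ge c'\delta^2 .$$
Together with (1), this proves (c). ∎
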